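# Asymptotically optimal sequential multiple testing with stream-specific stopping, for any number of streams and any prior bounds on the number of signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous testing of $K$ pairs of simple hypotheses on independent data streams, when each stream is closed for good as soon as its own decision is made. Both familywise error probabilities must be controlled, and the number of signals is known to lie between two given bounds. For identical hypotheses we determine all attainable expected sample sizes, to first order as the error levels vanish at arbitrary rates, *uniformly* in $K$, in the bounds and in the true number of signals. They are attained by a procedure that has non-asymptotic error control and needs $O(K\log K)$ operations per step. The answer involves the detection boundary for sparse mixtures, and it shows that independent streams should not be tested separately even in the absence of prior information. With many streams, few signals and fixed error levels, Bonferroni thresholds use more than twice the necessary number of observations, and at least four times that number for normal means.

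## 1. Introduction

When the data for $K$ testing problems arrive sequentially, the probabilities of at least one false positive and of at least one false negative can both be kept below prescribed levels $\alpha$ and $\beta$. There are two ways of organizing the sampling. In the first, all streams are stopped together (De and Baron, 2012). In the second, each stream is closed when its own decision is reached (Bartroff and Song, 2014). The second is the natural one when every observation has a cost.

For a common stopping time, Song and Fellouris (2017) found the optimal expected sample size as $\alpha,\beta\to0$, given bounds $\ell$ and $u$ on the number of signals. In the symmetric case, exact knowledge of this number halves the sample size, whereas bounds on it have no first-order effect. Liu and Song (2026) refined this theory to second order. Song and Fellouris left open the optimal use of prior information when the streams may be stopped at different times.

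Two lines of work come close to that problem. Xing and Fellouris (2025) obtained the optimal decision time in each stream, but with $K$ fixed and with every stream observed until the last decision. Malloy and Nowak (2014) and Xing and Fellouris (2023) let $K$ grow, but their benchmark is the sequential probability ratio test (SPRT) applied separately to each stream. Models in which a stream may be paused and resumed (Castro, 2014; Xing and Fellouris, 2026) lead to a different optimization problem. To our knowledge, the optimum over all procedures that close streams permanently has not been found for large $K$, even without prior information.

In this work we find it for identical hypotheses, with no condition linking $K$, $\ell$, $u$, $\alpha$, $\beta$ and the true number of signals $m$. The attainable expected sample sizes of a noise stream and of a signal stream are described by three linear inequalities (Theorems 4.2 and 4.4).

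The main phenomenon is invisible when $K$ is fixed. The evidence required to close a noise stream depends on how many signals could be missed. That number can be bounded from the pooled data, but the bound must be available *at the time the stream is closed*. The optimal sample size is therefore the time at which the evidence in one stream matches the largest number of signals that could still be hiding among all of them.

For example, consider normal means with Kullback–Leibler number $D$, fixed error levels, $m\approx K^{\mu}=o(K)$ and $u\approx K^{\nu}$, where $\nu>0$. The optimal expected number of observations per stream is then asymptotic to
$$
(1-\alpha-\beta)\,\max\{\mu,\min\{\nu,1/4\}\}\,\frac{\log K}{D},
$$
while separate SPRTs with Bonferroni thresholds need $\nu\log K/D$. We also identify when exact knowledge of $m$ starts to help. For fixed $K$ and comparable error levels, we treat non-identical hypotheses as well.

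Several ingredients have a history. Putting an estimated count into a Bonferroni correction goes back to Schweder and Spjøtvoll (1982). Frequentist error control through symmetry and posterior probabilities is used by Bechhofer, Kiefer and Sobel (1968) and Frazier (2014). Gap rules with elimination appear in Leu and Levin (2008). Lower bounds of order $\log m$ were given by Malloy and Nowak (2014) and Castro (2014). The detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and the Hellinger approach to it follows Cai and Wu (2014).

Section 2 states the problem. Section 3 introduces the procedure and proves its error control. Section 4 contains the optimality theory, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Problem formulation

Let $\{X^k_n:n\ge1\}$, $k\in[K]:=\{1,\dots,K\}$, be independent streams of i.i.d. observations. A stream is *noise* if its density is $f_0$ and a *signal* if its density is $f_1$. We write $\mathsf P_A$ for the joint law when $A\subset[K]$ is the set of signals, and $\mathsf P_0,\mathsf P_1$ for the two laws of a single stream. It is known that $\ell\le|A|\le u$, where $0\le\ell\le u\le K$, $u\ge1$ and $\ell\le K-1$.

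At each time $n\ge1$, a *procedure* observes every open stream. Using the data collected so far, and possibly independent randomization, it then closes some of the open streams and declares each of them noise or signal. A closed stream is never observed again. Let $T_k$ be the closing time of stream $k$, and $d$ the set of streams declared signals. The class $\Delta_{\alpha,\beta}(\ell,u)$ consists of the procedures that, whenever $\ell\le|A|\le u$, terminate $\mathsf P_A$-almost surely and satisfy
$$
\mathsf P_A(d\setminus A\neq\emptyset)\le\alpha,\qquad \mathsf P_A(A\setminus d\ne\emptyset)\le\beta .
$$

For $\ell\le m\le u$, let $\bar{\mathsf P}_m$ be the law under which $A$ is uniform among the sets of size $m$ and the data follow $\mathsf P_A$. Given $A$, let $J$ and $J'$ be independent uniform elements of $A^c$ and $A$, independent of the data. Our criteria are
$$
\mathrm{ESS}_0(m):=\bar{\mathsf E}_m[T_J]\quad(m<K),\qquad \mathrm{ESS}_1(m):=\bar{\mathsf E}_m[T_{J'}]\quad(m>0).
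$$
The expected total number of observations is $(K-m)\mathrm{ESS}_0(m)+m\,\mathrm{ESS}_1(m)$.

The proposed procedure treats the streams symmetrically, so it performs identically under all sets of size $m$. Its optimality for these averages therefore implies its optimality in the worst case over such sets.

### 2.1. Assumptions and notation

We assume that $f_0$ and $f_1$ define distinct, equivalent laws, and that
$$
\psi(r):=\log\int f_1^{\,r}f_0^{\,1-r}
$$
is finite on an open interval containing $[-1,2]$. This covers normal means, Poisson rates and finite alphabets. The function $\psi$ is strictly convex, with $\psi(0)=\psi(1)=0$. The Kullback–Leibler numbers are $D_0=-\psi'(0)$ and $D_1=\psi'(1)$. We set
$$
a:=|\log\beta|,\quad b:=|\log\alpha|,\quad \lambda^k(n):=\sum_{t\le n}\log\frac{f_1(X^k_t)}{f_0(X^k_t)},\quad \bar\lambda^k(n):=\lambda^k(n\wedge T_k).
$$
The ordered values of the $\bar\lambda^k(n)$ are $\bar\lambda^{(1)}(n)\ge\dots\ge\bar\lambda^{(K)}(n)$. For a single stream we drop the superscript.

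Let $\mathcal F_n$ be generated by the randomization and the first $n$ observations of all streams, collected or not. Let $\mathcal G_n\subset\mathcal F_n$ be generated by the randomization and the observations actually collected. Since the streams to be observed are determined by the past,
$$
\frac{d\mathsf P_A}{d\mathsf P_\emptyset}(\mathcal G_n)=\exp\Big\{\sum_{k\in A}\bar\lambda^k(n)\Big\}. \tag{1}
$$

Exchanging the words "noise" and "signal" gives a problem of the same form, through the substitution
$$
(\lambda,\ \alpha,\ \beta,\ D_0,\ D_1,\ \psi(r),\ m,\ \ell,\ u)\ \mapsto\ (-\lambda,\ \beta,\ \alpha,\ D_1,\ D_0,\ \psi(1-r),\ K-m,\ K-u,\ K-\ell). \tag{2}
$$
We therefore give definitions and proofs for one side only. Finally, *Ville's inequality* refers to the fact that a nonnegative martingale with mean one ever reaches $c$ with probability at most $1/c$.

## 3. Proposed sequential multiple testing procedure

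The procedure uses two statistics that are common to all streams. The first is an upper confidence bound for the number of signals. For $p\in[0,1]$ let
$$
L_n(p):=\sum_{k=1}^K\log\big(1-p+p\,e^{\bar\lambda^k(n)}\big),
$$
and define
$$
U(n):=\max\Big\{1\le i\le u:\ L_n(i/K)>-\log\frac{3(K+1)}\beta\Big\},
$$
with $U(n):=1$ if the set is empty. Since $L_n$ is concave and $L_n(0)=0$, the value $U(n)$ can be found by bisection in $O(K\log K)$ operations.

The second statistic is small when $u$ streams are clearly signals:
$$
Z(n):=\sum_{i=1}^u e^{-\bar\lambda^{(i)}(n)} .
$$

Fix two numbers $x_0,x_1>0$, called *floors*. The **pooled rule** closes an open stream $j$ as noise at time $n$ if $\lambda^j(n)\le-x_0$ and at least one of the following holds:
$$
\lambda^j(n)\le-\log\frac{3U(n)}\beta, \tag{3}
$$
$$
u<K\quad\text{and}\quad \lambda^j(n)+\log Z(n)\le-\log\frac{3(K-u)}\beta. \tag{4}
$$
It closes $j$ as a signal under the mirror-image condition, obtained from (2) with $x_1$ in place of $x_0$. The two conditions cannot hold together.

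Criterion (3) is an SPRT boundary whose multiplicity correction is learned from the data. Criterion (4) is a soft version of the gap rule of Song and Fellouris (2017), with the factor $u(K-u)$ reduced to $K-u$.

**Theorem 3.1.** *For all $K,\ell,u$, all $\alpha,\beta\in(0,1)$ and all floors, the pooled rule belongs to $\Delta_{\alpha,\beta}(\ell,u)$.*

*Proof.* Since $U(n)\le u$, and similarly on the other side, each stream is closed no later than the exit time of its log-likelihood ratio from a bounded interval. Hence the rule terminates.

By symmetry among the streams and by (2), it suffices to bound the type II error probability under $\bar{\mathsf P}_m$ for $1\le m\le u$. Such an error requires one of the following three events. We show that each has probability at most $\beta/3$.

*(a) $U(n)<m$ for some $n$.* Let $\mathsf Q$ be the law under which each stream is independently a signal with probability $m/K$. By (1), $e^{-L_n(m/K)}$ is the likelihood ratio of $\mathsf P_\emptyset$ against $\mathsf Q$ on $\mathcal G_n$. By Ville's inequality, the event has $\mathsf Q$-probability at most $\beta/(3(K+1))$. Since $m$ is a mode of the binomial law with parameters $K$ and $m/K$, we have $\bar{\mathsf P}_m\le(K+1)\mathsf Q$.

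*(b) $\lambda^k(n)\le-\log(3m/\beta)$ for some $k\in A$ and some $n$.* Apply Ville's inequality to each of the $m$ martingales $e^{-\lambda^k}$.

*(c) Some $j\in A$ satisfies (4) at time $T_j$.* Put $\gamma=\beta/(3(K-u))$, and consider the $\mathcal G_n$-measurable event that $T_j=n$ and (4) holds for $j$. Let $I$ consist of $u$ streams with the largest statistics. Then $j\notin I$, because $e^{\lambda^j(n)}Z(n)\le\gamma<1$.

The posterior probability of a set $B$ of size $m$ is proportional to $w(B)=\exp\sum_{k\in B}\bar\lambda^k(n)$. If $j\in B$, there are at least $u-m+1$ streams $k\in I\setminus B$ for which $j$ can be exchanged. Summing over these exchanges gives
$$
(u-m+1)\sum_{B\ni j}w(B)\le\sum_{B\not\ni j}w(B)\sum_{k\in B\cap I}e^{\lambda^j(n)-\bar\lambda^k(n)}\le\gamma\sum_{B\not\ni j}w(B).
$$
Thus, on this event,
$$
\bar{\mathsf P}_m(j\in A\mid\mathcal G_n)\le\frac{\gamma}{u-m+1}\,\bar{\mathsf P}_m(j\notin A\mid\mathcal G_n).
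$$
Integrating and summing over $n$ and $j$, we bound the probability of (c) by
$$
\frac{\gamma(K-m)}{u-m+1}\le\gamma(K-u)=\frac\beta3 .\qquad∎
$$

## 4. Asymptotic optimality

The optimal performance is expressed through three quantities, the last of which is defined when $u<K$:
$$
W(i):=\frac{a+\log(i\vee1)}{D_0},\qquad H:=\max_{0\le s\le1}\frac{(1+s)a+s\log K}{(1+s)D_0+\psi(1+s)},
$$
$$
G:=\inf_{0<s\le1}F(s),\qquad F(s):=\frac{s\,(a+\log(K-u))+\log u}{sD_0-\psi(1-s)} .
$$
They have the following informal meaning.

- $W(i)$ is the time an SPRT needs in a noise stream when it is corrected for $i$ signals.
- $H$ solves $nD_0=a+\log M(n)$, where
$$\log M(n)=\max_{0\le s\le1}\frac{s\log K-n\psi(1+s)}{1+s}.$$
Here $M(n)$ is roughly the largest number of signals that cannot be detected at time $n$.
- $G$ is the time at which a typical noise stream trails the weakest of $u$ signals by $a+\log(K-u)$.

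For $m<K$ we define
$$
N_0:=\begin{cases}W(m)\vee\big(H\wedge W(u)\big)&\text{if }m<u,\\[2pt] G\wedge W(u)&\text{if }m=u.\end{cases} \tag{5}
$$
For $m>0$ we define $N_1$ from $N_0$ by the substitution (2). For $0<m<K$ we set
$$
\mathcal R_m:=\big\{(n_0,n_1):\ n_0\ge N_0,\ \ n_1\ge N_1,\ \ D_0n_0+D_1n_1\ge (a\vee b)+\log(m(K-m))\big\}.
$$

By convexity, $sD_0\le sD_0-\psi(1-s)\le\min\{D_0,\,s(D_0+D_1)\}$ for $s\in[0,1]$. This bounds $G$ from below, and the choice $s=1$ bounds $H$ from below:
$$
G\ge\frac{\log u}{D_0}\vee\frac{a+\log(u(K-u))}{D_0+D_1},\qquad H\ge\frac{2a+\log K}{2D_0+\psi(2)}. \tag{6}
$$
In particular $W(u)=O(N_0)$, so $N_0\to\infty$ as $\beta\to0$.

In Sections 4.1 and 4.2, all limits and all $o(\cdot)$ and $O(\cdot)$ terms are **uniform in $K,\ell,u,m$, the floors and the procedure**. They may depend on $f_0$, $f_1$ and a number $\varepsilon$ fixed within a proof.

### 4.1. A lower bound on the optimal performance

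Fix a procedure in $\Delta_{\alpha,\beta}(\ell,u)$ and set
$$
\pi_n(m):=\bar{\mathsf P}_m(T_J\le n),\qquad \theta_n:=\beta e^{nD_0+n^{2/3}},
$$
$$
\rho_n:=\alpha+\beta+\mathsf P_0\big(\lambda(n)<-nD_0-n^{2/3}\big).
$$
By Lemma A.1, $\rho_n=\alpha+\beta+o(1)$ as $n\to\infty$. We start with two non-asymptotic inequalities.

**Lemma 4.1.** *(i) If $\ell\le m<u$, then $\pi_n(m)\le\rho_n+\theta_n/(m+1)$.*

*(ii) If $u<K$, $y\in\mathbb R$ and $q:=\mathsf P_1(\lambda(n)\le y)>0$, then*
$$
\pi_n(u)\le\rho_n+\frac1n+\frac{4(1-q)}{uq}+\frac{2n\theta_n}u+\frac{2\theta_ne^y}{(K-u)uq}. \tag{7}
$$

*Proof.* For $j\notin A$, let $\Omega_{A,j}\in\mathcal F_n$ be the event that by time $n$ stream $j$ has been declared noise and no stream of $A$ has. It contains $\{T_j\le n,\ d=A\}$. For any set $B$, the events $\Omega_{B\setminus\{j\},j}$, $j\in B$, are disjoint, and each implies a type II error under $\mathsf P_B$.

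(i) Averaging over the sets $B$ of size $m+1$, and changing the measure in stream $j$, we obtain
$$
\beta\ge(m+1)\,\bar{\mathsf E}_m\big[e^{\lambda^J(n)};\Omega_{A,J}\big]\ge(m+1)\,e^{-nD_0-n^{2/3}}\big(\pi_n(m)-\rho_n\big).
$$

(ii) Let $\phi(z)=e^z\mathbf 1\{z\le y\}$ and
$$
S_A=\sum_{i\notin A}\phi(\lambda^i(n)),\qquad R_A=\#\{k\in A:\lambda^k(n)\le y\}.
$$
Let $|B|=u$. For $j\in B$ and $k\notin B$, write $A=(B\setminus\{j\})\cup\{k\}$. Then $\Omega_{A,j}\subset\Omega_{B\setminus\{j\},j}$. With $0/0:=0$, the weights $\phi(\lambda^k(n))/S_B$, $k\notin B$, sum to at most one. Since $S_B\le e^y+S_A$,
$$
\beta\ge\sum_{j\in B,\,k\notin B}\mathsf E_B\Big[\frac{\phi(\lambda^k(n))}{S_B};\Omega_{A,j}\Big]\ge\sum_{j\in B,\,k\notin B}\mathsf E_A\Big[\frac{e^{\lambda^j(n)}\mathbf 1\{\lambda^k(n)\le y\}}{e^y+S_A};\Omega_{A,j}\Big].
$$
Averaging over $B$ yields
$$
\beta\ge(K-u)\,\bar{\mathsf E}_u\Big[\frac{e^{\lambda^J(n)}R_A}{e^y+S_A};\Omega_{A,J}\Big].
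$$
Under $\mathsf P_A$, the count $R_A$ is binomial with parameters $u$ and $q$, and $S_A$ has mean $(K-u)q$. By the inequalities of Chebyshev and Markov, the event
$$\{R_A\ge uq/2,\ \ S_A\le n(K-u)q\}$$
fails with probability at most $4(1-q)/(uq)+1/n$. Restricting the expectation to this event and to $\{\lambda^J(n)\ge-nD_0-n^{2/3}\}$ gives (7). ∎

**Theorem 4.2.** *For every procedure in $\Delta_{\alpha,\beta}(\ell,u)$ and every $\ell\le m\le u$,*
$$
\mathrm{ESS}_i(m)\ge(1-\alpha-\beta-o(1))\,N_i\quad\text{as }N_i\to\infty,\qquad i=0,1, \tag{8}
$$
*whenever $\mathrm{ESS}_i(m)$ is defined. If $0<m<K$, then also*
$$
D_0\mathrm{ESS}_0(m)+D_1\mathrm{ESS}_1(m)\ge(1-\alpha-\beta)\big((a\vee b)+\log(m(K-m))\big)-\log2. \tag{9}
$$

*Proof.* Fix $\varepsilon\in(0,1)$, and let $n=\lfloor N_0/(1+\varepsilon)\rfloor$ and $\delta=\varepsilon D_0/3$. We have $\mathrm{ESS}_0(m)\ge n(1-\pi_n(m))$. So (8) follows once we show that $\pi_n(m)\le\alpha+\beta+o(1)$ as $n\to\infty$. From $(1+\varepsilon)n\le W(u)$ we get
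$$
u\ge\beta e^{n(D_0+3\delta)}. \tag{10}
$$

*The case $m<u$.* Let $M=\beta e^{n(D_0+\delta)}$, so that $\theta_n/M=e^{n^{2/3}-\delta n}$. If $M\le(m+1)e^{\delta n/2}$, the claim follows from Lemma 4.1(i).

Suppose instead that $M>(m+1)e^{\delta n/2}$. Then $W(m)<(1+\varepsilon)n\le N_0$, so (5) gives $(1+\varepsilon)n\le H$. Put $p=M/K$, which is less than one by (10). For the value of $s$ that attains $H$,
$$
Kp^{1+s}e^{n\psi(1+s)}=\exp\big\{(1+s)(nD_0+n\delta-a)-s\log K+n\psi(1+s)\big\}\le e^{-2\delta n}. \tag{11}
$$

We now add hidden signals. Draw $(A,J)$ as under $\bar{\mathsf P}_m$. Turn each stream outside $A\cup\{J\}$ into a signal independently with probability $p$, and call the resulting signal set $A'$. Let $\mathsf P'$ be the joint law when the data follow $\mathsf P_{A'}$.

Given $|A'|=m'$, the pair $(A',J)$ is distributed as $(A,J)$ is under $\bar{\mathsf P}_{m'}$. We have $m+1=o(M)$ and $M=o(u)$, so the number of added signals is binomial with mean $(1+o(1))M\to\infty$. Hence $\ell\vee(M/2)\le|A'|<u$ with probability tending to one. Lemma 4.1(i), applied to each such $m'$, gives
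$$
\mathsf P'(T_J\le n)\le\rho_n+2\theta_n/M+o(1)=\alpha+\beta+o(1).
$$

Given $(A,J)$, both $\mathsf P'$ and $\bar{\mathsf P}_m$ are product measures over the streams. By Lemma A.2(i) and (11), their Hellinger affinity on $\mathcal F_n$ is at least $1-e^{-2\delta n}$. Their total variation distance on $\mathcal F_n$ is therefore at most $\sqrt2\,e^{-\delta n}$, and the claim follows.

*The case $m=u$.* By (10), $\theta_n/u\le e^{n^{2/3}-3\delta n}$. It remains to choose $y$ so that the third and fifth terms of (7) vanish. Let
$$z=\frac{a+\log(K-u)}n-D_0-2\delta.$$
Since $(1+\varepsilon)n\le F(s)$ and $\psi(1-s)\le0$,
$$
\log u+n\big(sz+\psi(1-s)\big)\ge s\delta n,\qquad 0<s\le1. \tag{12}
$$

Suppose first that $z\ge-D_0$, and take $y=n(z+\delta)$. Then $\theta_ne^y/(K-u)=e^{n^{2/3}-\delta n}$, so it is enough that $q\to1$ or $uq\to\infty$.

- If $z\ge D_1-\delta/2$, then $q\to1$ by the law of large numbers.
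- Otherwise $z=\psi'(1-s)$ for some $s\in[s_0,1]$, where $s_0>0$ depends only on $\delta$ and $\psi$. For large $n$, Lemma A.1 and (12) give $uq\ge\frac12e^{s_0\delta n-n^{2/3}}\to\infty$.

Suppose next that $z<-D_0$, and take $y=-nD_0+n^{2/3}$. With $s=1$, Lemma A.1 gives $q\ge\frac12e^{-nD_0-n^{2/3}}$, and (12) gives $\log u\ge n(D_0+\delta)$. Thus $uq\to\infty$ and $e^y/q\le2e^{2n^{2/3}}$, so both terms again vanish. This proves (8).

*Proof of (9).* We may assume that the left side is finite. For $|B|=m$, the events $\{d=(B\setminus\{j\})\cup\{k\}\}$, with $j\in B$ and $k\notin B$, are disjoint. Under $\mathsf P_B$ each of them implies errors of both types. Let $Y=\lambda^{J'}(T_{J'})-\lambda^J(T_J)$. Averaging over $B$ and using (1), we get
$$
\bar{\mathsf E}_m[e^{-Y};d=A]\le\frac{\alpha\wedge\beta}{m(K-m)},\qquad \bar{\mathsf E}_m[e^{-Y};d\ne A]\le1 .
$$
Let $v=\bar{\mathsf P}_m(d=A)\ge1-\alpha-\beta$. Jensen's inequality on each of the two events gives
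$$
\bar{\mathsf E}_m[Y]\ge v\log\frac{m(K-m)}{\alpha\wedge\beta}+v\log v+(1-v)\log(1-v).
$$
The last two terms sum to at least $-\log2$. By Wald's identity, $\bar{\mathsf E}_m[Y]$ is the left side of (9). ∎

**Remark 4.1.** The proof of (8) uses only that the decisions made by time $n$ are $\mathcal F_n$-measurable. Hence (8) also bounds the expected decision times of procedures that keep observing all streams, as in Xing and Fellouris (2025).

### 4.2. Asymptotic optimality of the proposed scheme

We first bound the expected sample size of the pooled rule. Set $x_1'=x_1$ if $\ell=u$, and $x_1'=x_1\vee(b+\log(K-u))$ if $\ell<u<K$.

**Lemma 4.3.** *Let $\ell\le m\le u$ and $m<K$. As $\alpha,\beta\to0$, the pooled rule satisfies $\mathrm{ESS}_0(m)\le(1+o(1))N$, where*
$$
N:=\begin{cases}N_0\vee\dfrac{x_0}{D_0}&\text{if }m<u,\\[8pt] N_0\vee\dfrac{x_0}{D_0}\vee\dfrac{a+\log(u(K-u))-x_1'}{D_0}&\text{if }m=u.\end{cases}
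$$

*Proof.* Fix $A$ of size $m$, $j\notin A$ and $\varepsilon\in(0,1)$. Let $n=\lceil(1+\varepsilon)N\rceil$ and $\delta=\varepsilon D_0/8$. Then $n\to\infty$ and
$$
D_0N\le n(D_0-4\delta). \tag{13}
$$
The phrase "with high probability" will mean with $\mathsf P_A$-probability tending to one.

Put $x=x_0\vee\log(3u/\beta)$, which is $O(N)$ by (6). For every $t$,
$$
\mathsf P_A(T_j>t)\le\mathsf P_0(\lambda(t)>-x)\le e^{x/2+t\psi(1/2)}.
$$
Hence $\mathsf E_A[T_j^2]=O(N^2)$, and by the Cauchy–Schwarz inequality it suffices to prove that $T_j\le n$ with high probability.

With high probability,
$$
\lambda^j(n)\le-nD_0+n^{2/3}\le-x_0. \tag{14}
$$
We show that (3) or (4) then holds as well, with high probability. By (5), one of three cases applies.

*Case 1: $N_0=W(u)$.* Since $U(n)\le u$, criterion (3) follows from (13) and (14).

*Case 2: $m<u$ and $N_0=W(m)\vee H$.* Let $M=\lceil\beta e^{n(D_0-\delta)}\rceil$. By (13),
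$$
(m\vee1)e^{3\delta n}\le M\le2\beta e^{n(D_0-\delta)}. \tag{15}
$$
So (3) follows from (14) if $U(n)\le M$. This is automatic when $M\ge u$. Assume that $M<u$, and set
$$
p=M/K,\qquad g=\min_{0\le s\le1}p^se^{n\psi(1+s)}.
$$
Since $H\le N$, for every $s\in[0,1]$ we have
$$
(1+s)a+s\log K\le n\big((1+s)(D_0-4\delta)+\psi(1+s)\big).
$$
It follows that
$$
Mg\ge e^{3\delta n},\qquad \log\frac{3(K+1)}\beta=O(n). \tag{16}
$$
Write $L_n(p)=Y_1+Y_0$, where $Y_1$ is the sum over the signals and $Y_0$ the sum over the noise streams.

We first bound $Y_1$. For $s\in(0,1]$ and $v\ge0$ we have $\log(1+v)\le v^s/s$, and $e^{s\lambda^k}$ is a submartingale for $k\in A$. Therefore
$$\mathsf E_A[Y_1^+]\le(m/s)\,p^se^{n\psi(1+s)}.$$
Take $s$ to be the larger of $1/n$ and the minimizer defining $g$. By convexity $n\psi(1+1/n)\le\psi(2)$, so $\mathsf E_A[Y_1^+]\le e^{\psi(2)}nmg$. By (15) and Markov's inequality, with high probability
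$$
Y_1\le e^{-2\delta n}Mg. \tag{17}
$$

We next bound $Y_0$. The difficulty is that its terms are frozen at times that depend on all streams. Let
$$
h(z)=(1-p+pe^z)^{1/2},\qquad \sigma_i=n\wedge\inf\{t\ge1:\lambda^i(t)\le0\}.
$$
For $i\notin A$, the process $h(\lambda^i(t))$ is a concave function of the martingale $e^{\lambda^i(t)}$, hence a supermartingale. By optional sampling, so is
$$
V^i(t):=\mathsf E_A\big[h(\lambda^i(\sigma_i\vee t))\mid\mathcal F_t\big],\qquad 0\le t\le n.
$$
Each $V^i$ depends only on stream $i$. Given $\mathcal F_t$, the open streams are known and their next observations are independent. Hence $\prod_{i\notin A}V^i(t\wedge T_i)$ is a nonnegative supermartingale.

On $\{d=A\}$, every $i\notin A$ is closed at a negative value of $\lambda^i$. On this event, therefore, $n\wedge T_i\ge\sigma_i$ and $V^i(n\wedge T_i)=h(\bar\lambda^i(n))$. For large $n$, (15) gives $K-m\ge K/2$, and Lemma A.2(ii) gives
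$$
\mathsf E_A\big[e^{Y_0/2};d=A\big]\le\prod_{i\notin A}V^i(0)\le\exp\Big\{-\frac{Mg\,e^{-n^{2/3}}}{192\,n}\Big\}.
$$
By Markov's inequality, (16) and Theorem 3.1, with high probability
$$
Y_0\le-e^{-\delta n}Mg. \tag{18}
$$

From (16)–(18), with high probability
$$L_n(p)\le-\tfrac12e^{2\delta n}<-\log\frac{3(K+1)}\beta.$$
Since $L_n$ is concave and $L_n(0)=0$, the same holds at every $p'\ge p$. Thus $U(n)\le M$, as required.

*Case 3: $m=u$ and $N_0=G$.* We have $Z(n)\le Z_1+Z_2$, where
$$
Z_1=\sum_{k\in A}e^{-\lambda^k(n)},\qquad Z_2=\sum_{k\in A}e^{-\lambda^k(T_k)}.
$$
By (14), criterion (4) holds for large $n$ if both sums are at most $w:=\beta e^{n(D_0-\delta)}/(K-u)$.

To bound $Z_1$, write
$$
F(s)=\frac{a+\log(K-u)+s^{-1}\log u}{D_0-s^{-1}\psi(1-s)} .
$$
The numerator is nonincreasing in $s$, and the denominator tends to $D_0+D_1$ as $s\to0$. So there is an $s\in[n^{-1/2},1]$ with $F(s)\le(1+o(1))G$. By (13), $D_0F(s)\le n(D_0-3\delta)$ for large $n$. Since $Z_1^s\le\sum_{k\in A}e^{-s\lambda^k(n)}$,
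$$
\mathsf P_A(Z_1>w)\le\frac{u\,e^{n\psi(1-s)}}{w^s}=\exp\big\{s\delta n-(n-F(s))(sD_0-\psi(1-s))\big\}\le e^{-2\delta\sqrt n}.
$$

To bound $Z_2$, note first that $Z_2\le ue^{-x_1}$ on $\{d=A\}$. If $\ell<u$, take also a set $B$ of size $u-1$. The events $\{d=B\cup\{k\}\}$, $k\notin B$, are disjoint type I errors under $\mathsf P_B$. By Theorem 3.1, (1) and symmetry,
$$
(K-u+1)\,\mathsf E_A\big[e^{-\lambda^k(T_k)};d=A\big]\le\alpha,\qquad k\in A .
$$
Whether or not $\ell<u$, it follows that $\mathsf E_A[Z_2;d=A]\le ue^{-x_1'}$. By (13) this is at most $we^{-3\delta n}$. Hence $Z_2\le w$ with high probability. ∎

We can now state the main result.

**Theorem 4.4.** *As $\alpha,\beta\to0$ at arbitrary rates, the following hold uniformly in $K$ and in $\ell\le m\le u$.*

*(i) Let $0<m<K$. Every procedure in $\Delta_{\alpha,\beta}(\ell,u)$ satisfies*
$$(1+o(1))\,\big(\mathrm{ESS}_0(m),\mathrm{ESS}_1(m)\big)\in\mathcal R_m.$$
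*Conversely, for every $(n_0,n_1)\in\mathcal R_m$, the pooled rule with floors $x_i=D_in_i$ has $\mathrm{ESS}_i(m)\le(1+o(1))n_i$ for $i=0,1$. In particular,*
$$
\inf_{\Delta_{\alpha,\beta}(\ell,u)}\bar{\mathsf E}_m\Big[\sum_{k=1}^KT_k\Big]\ \sim\ \min_{(n_0,n_1)\in\mathcal R_m}\big\{(K-m)n_0+mn_1\big\}.
$$

*(ii) Let $\ell<u$. The pooled rule with $x_0=x_1=1$, which does not depend on $m$, satisfies*
$$
\mathrm{ESS}_i(m)\ \sim\ N_i\ \sim\ \inf_{\Delta_{\alpha,\beta}(\ell,u)}\mathrm{ESS}_i(m) \tag{19}
$$
*for $i=0$ and every $m<u$, and for $i=1$ and every $m>\ell$.*

*(iii) If also $|\log\alpha|\sim|\log\beta|$, a single pooled rule satisfies (19) for all $i$ and $m$ for which $\mathrm{ESS}_i(m)$ is defined. Its floors are $x_0=x_1=1$ if $\ell<u$, and $x_i=D_iN_i$ if $\ell=u$.*

*Proof.* The lower bounds are given by Theorem 4.2. The upper bounds in (i) and (ii) follow directly from Lemma 4.3 and (2).

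For (iii), it remains to treat $i=0$ and $m=u<K$. Since $|a-b|=o(N_0)$, it suffices to check that
$$
a+\log(u(K-u))-x_1'\le D_0N_0+|a-b|. \tag{20}
$$
If $\ell<u$, the left side is at most $a-b+\log u$, and $\log u\le D_0N_0$ by (6).

If $\ell=u$, then (20) follows from
$$D_0N_0+D_1N_1\ge(a\wedge b)+\log(u(K-u)).$$
When $N_0=W(u)$, this inequality holds because $D_1N_1\ge\log(K-u)$. The mirror case is the same. Otherwise both $N_0$ and $N_1$ are given by their $G$-terms, and by (6) each is at least $\big((a\wedge b)+\log(u(K-u))\big)/(D_0+D_1)$. ∎

When $\ell=0$ and $u=K$, part (ii) covers every $m$. Without prior information, one procedure is therefore optimal in the noise streams and in the signal streams, for all $K$ and $m$ and at arbitrary rates.

### 4.3. The value of prior information

We first keep the error levels fixed and let $K$ grow. Define
$$
\mu^*:=\max_{0\le s\le1}\frac{sD_0}{(1+s)D_0+\psi(1+s)} .
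$$
Since $\psi>0$ on $(1,2]$, we have $0<\mu^*<1/2$.

**Corollary 4.5.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $K\to\infty$ with $\ell\le m\le u$ and*
$$
\frac mK\to0,\qquad\frac{\log(m\vee1)}{\log K}\to\mu,\qquad\frac{\log u}{\log K}\to\nu>0.
$$
*Then*
$$
\inf_{\Delta_{\alpha,\beta}(\ell,u)}\frac1K\,\bar{\mathsf E}_m\Big[\sum_{k=1}^KT_k\Big]\ \sim\ (1-\alpha-\beta)\,\big(\mu\vee(\mu^*\wedge\nu)\big)\,\frac{\log K}{D_0}.
$$

*Proof.* For any levels with $a\vee b=o(\log K)$, formulas (5) and (6) give
$$D_0N_0\sim\big(\mu\vee(\mu^*\wedge\nu)\big)\log K,\qquad N_1=O(\log K).$$
The lower bound follows from (8).

For the upper bound, let $\gamma=1/\log K$. With probability $\alpha-\gamma$, declare all streams signals at time one. With probability $\beta-\gamma$, declare them all noise at time one. Otherwise run the rule of Theorem 4.4(iii) with both levels equal to $\gamma$. This procedure belongs to $\Delta_{\alpha,\beta}(\ell,u)$. Its noise streams contribute the stated amount, and its signal streams contribute $O((m/K)\log K)=o(\log K)$. ∎

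The randomization accounts only for the factor $1-\alpha-\beta$. The rest of the gain comes from pooling.

With no prior information, SPRTs with Bonferroni thresholds need about $\log K/D_0$ observations per noise stream. Holm-type thresholds replace $K$ by the number of hypotheses not yet accepted, which leaves this first-order term unchanged. The pooled rule needs only the fraction $\mu\vee\mu^*$ of it. Moreover, a prior upper bound reduces the first-order optimum only if $\nu<\mu^*$.

**Remark 4.2 (normal means).** Here $D_0=D_1=D$ and $\psi(r)=r(r-1)D$. Elementary optimization gives $\mu^*=1/4$ and
$$
DH=\begin{cases}\dfrac{(a+\log K)^2}{4\log K}&\text{if }a\le\log K,\\[6pt] a&\text{if }a\ge\log K,\end{cases}
$$
$$
DG=\frac14\Big(\sqrt{\log u}+\sqrt{\log u+2a+2\log(K-u)}\Big)^2 .
$$
When $m=u$, we find that $G<W(u)$ if and only if
$$
W(u)>\big(\sqrt{\log u}+\sqrt{\log(K-u)}\big)^2/D .
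$$
The right side is the familiar time at which the weakest signal overtakes the strongest noise stream. Knowing the exact count thus improves on an SPRT calibrated to that count only if this SPRT would still be running when the two groups separate. The halving found by Song and Fellouris (2017) is recovered as $a/\log K\to\infty$.

### 4.4. Non-identical hypotheses

For fixed $K$, a simpler rule suffices and the streams may differ. Let stream $k$ have its own densities, satisfying the assumptions of Section 2.1, with information numbers $D_0^k$ and $D_1^k$. Set $c=(a\vee b)+2\log K$. Close an open stream $j$ as noise if
$$
\lambda^j(n)\le\max\{0,\bar\lambda^{(u)}(n)\}-c,
$$
and otherwise close it as a signal if
$$
\lambda^j(n)\ge\min\{0,\bar\lambda^{(\ell+1)}(n)\}+c .
$$
This is essentially the rule of Xing and Fellouris (2025), with the statistics of closed streams frozen. The next theorem shows that freezing them costs nothing to first order.

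**Theorem 4.6.** *This rule belongs to $\Delta_{\alpha,\beta}(\ell,u)$. Let $K$ be fixed, $\ell\le|A|\le u$ and $j\notin A$. Put $\eta=\min_{k\in A}D_1^k$ if $|A|=u$, and $\eta=0$ otherwise. As $\alpha,\beta\to0$ with $a\sim b$,*
$$
\mathsf E_A[T_j]\ \sim\ \frac a{D_0^j+\eta}\ \sim\ \inf_{\Delta_{\alpha,\beta}(\ell,u)}\mathsf E_A[T_j].
$$
*The mirror statement holds for every signal stream.*

*Proof.* Suppose that a signal $k$ is closed as noise at time $n$. Either $\lambda^k(n)\le-c$, or $k$ trails each of the top $u$ streams by at least $c$. In the second case one of those streams is noise, so $\bar\lambda^i(n)-\bar\lambda^k(n)\ge c$ for some $i\notin A$. By (1) and Ville's inequality, the type II error probability is at most $K^2e^{-c}\le\beta$. The type I error is handled in the same way.

For the lower bound, let $B=A\cup\{j\}$ if $|A|<u$. Otherwise let $B=(A\setminus\{k\})\cup\{j\}$, where $k$ attains $\eta$. Put $n=\lfloor(1-\varepsilon)a/(D_0^j+\eta)\rfloor$. For any procedure in the class, the event that $j$ is declared noise by time $n$ has $\mathsf P_B$-probability at most $e^{-a}$. The log-likelihood ratio of $\mathsf P_A$ against $\mathsf P_B$ on $\mathcal F_n$ is $(1-\varepsilon)a+o(a)$ in $\mathsf P_A$-probability. Hence this event has vanishing $\mathsf P_A$-probability, and $\mathsf P_A(T_j\le n)\le\alpha+o(1)$.

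For the upper bound, let $t^*=c/(D_0^j+\eta)$ and $n=\lceil(1+\varepsilon)t^*\rceil$. As in Lemma 4.3, $\mathsf E_A[T_j^2]=O(c^2)$, so it suffices that $T_j\le n$ with high probability. If $|A|<u$, this is the law of large numbers.

Let $|A|=u$. With high probability, $d=A$ and every $\lambda^i$ stays within $o(c)$ of its mean up to time $n$. We claim that then
$$\bar\lambda^k(n)\ge\eta t^*-o(c)\qquad\text{for every }k\in A.$$
This is clear if $T_k\ge t^*$. If $T_k<t^*$, the $u+1\ge\ell+1$ streams in $A\cup\{j\}$ all have statistics at least $-D_0^jt^*-o(c)$ at time $T_k$. Since $k$ is closed as a signal,
$$\lambda^k(T_k)\ge c-D_0^jt^*-o(c)=\eta t^*-o(c).$$
The claim gives $\bar\lambda^{(u)}(n)-c\ge-D_0^jt^*-o(c)\ge\lambda^j(n)$, so $j$ is closed by time $n$. ∎

## 5. Conclusions

We characterized the first-order optimal performance of sequential multiple testing when streams are closed permanently and at different times. For identical hypotheses the characterization is uniform in the number of streams and in the prior bounds, and it is attained by a feasible rule with non-asymptotic error control.

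Prior information acts in two ways. An upper bound helps when it is smaller than what the pooled data can certify in time, which is the role of $H$. A bound that is actually attained helps further when signals and noise separate before the individual tests end, which is the role of $G$. Only the second effect is visible when $K$ is fixed.

The results are of first order, and the gains for moderate $K$ may be considerably smaller than their limits. The uniform theory also relies on independent streams with a common pair of simple hypotheses. Second-order terms, composite hypotheses and a growing number of non-identical streams are not treated here.

## Appendix A. Two lemmas

### A.1. A lemma on tilted random walks

For $r\in[0,2]$, let $\Gamma_r:=\{|\lambda(n)-n\psi'(r)|\le n^{2/3}\}$.

**Lemma A.1.** *Uniformly in $r\in[0,2]$,*
$$\mathsf E_0[e^{r\lambda(n)};\Gamma_r]=e^{n\psi(r)}\big(1-O(n^{-1/3})\big).$$
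*Consequently, for all large $n$ and all $s\in[0,1]$,*
$$
\mathsf P_1(\Gamma_{1-s})\ge\tfrac12\exp\big\{n\big(s\psi'(1-s)+\psi(1-s)\big)-n^{2/3}\big\}.
$$

*Proof.* Under the density $f_1^rf_0^{1-r}e^{-\psi(r)}$, the increments of $\lambda$ have mean $\psi'(r)$ and variance $\psi''(r)$. The variance is bounded on $[0,2]$, so the first claim is Chebyshev's inequality. For the second, write
$$\mathsf P_1(\Gamma_{1-s})=\mathsf E_0\big[e^{s\lambda(n)}e^{(1-s)\lambda(n)};\Gamma_{1-s}\big]$$
and bound $e^{s\lambda(n)}$ from below on $\Gamma_{1-s}$. ∎

### A.2. Hellinger bounds for a sparse mixture

For $p\in(0,1)$, let
$$
h(z)=(1-p+pe^z)^{1/2},\qquad g=\min_{0\le s\le1}p^se^{n\psi(1+s)},\qquad\sigma=n\wedge\inf\{t\ge1:\lambda(t)\le0\}.
$$
Part (i) below is a standard type of estimate. Part (ii) shows that its exponential order is retained even if a stream is abandoned as soon as its log-likelihood ratio is nonpositive.

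**Lemma A.2.** *(i) For every $n$,*
$$1-\mathsf E_0[h(\lambda(n))]\le pg.$$

*(ii) For all large $n$, uniformly in $p$,*
$$1-\mathsf E_0[h(\lambda(\sigma))]\ge \frac{pg\,e^{-n^{2/3}}}{96\,n}.$$

*Proof.* For a bounded stopping time $\tau$ we have $\mathsf E_0[h(\lambda(\tau))^2]=1$. Therefore
$$
1-\mathsf E_0[h(\lambda(\tau))]=\tfrac12\,\mathsf E_0\big[(h(\lambda(\tau))-1)^2\big]. \tag{21}
$$

(i) For $v\ge-1$ and $s\in[0,1]$,
$$(\sqrt{1+v}-1)^2\le|v|\wedge v^2\le|v|^{1+s}.$$
Take $v=p(e^{\lambda(n)}-1)$. Then (21) is at most $\frac12p^{1+s}(e^{n\psi(1+s)}+1)\le p^{1+s}e^{n\psi(1+s)}$. Now minimize over $s$.

(ii) If $n$ numbers have a positive sum, some cyclic shift of them has all partial sums positive: start just after the last minimum of the partial sums. Cyclic shifts preserve $\lambda(n)$ and the joint law of the increments, and $\sigma=n$ when all partial sums are positive. Hence (21) with $\tau=\sigma$ is at least
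$$
\frac1{2n}\,\mathsf E_0\big[(h(\lambda(n))-1)^2;\lambda(n)>0\big]. \tag{22}
$$

For $v\ge0$ we have $(\sqrt{1+v}-1)^2\ge(v\wedge v^2)/6$. Put $\omega=\log p+\lambda(n)$. On $\{\lambda(n)\ge\log2\}$ we have $p(e^{\lambda(n)}-1)\ge e^\omega/2$, so the integrand in (22) is at least $e^{\min\{\omega,2\omega\}}/24$.

Let $s$ attain the minimum defining $g$, and let $\omega_0=\log p+n\psi'(1+s)$. By optimality of $s$, the inequality $\omega_0>0$ forces $s=0$, and $\omega_0<0$ forces $s=1$. On $\Gamma_{1+s}$ we have $|\omega-\omega_0|\le n^{2/3}$, so in all cases
$$
\min\{\omega,2\omega\}\ge(1+s)\omega-n^{2/3}.
$$
Since $\psi'(1+s)\ge D_1$, we also have $\Gamma_{1+s}\subset\{\lambda(n)\ge\log2\}$ for large $n$. By Lemma A.1, (22) is therefore at least
$$
\frac{e^{-n^{2/3}}}{48\,n}\,p^{1+s}\,\mathsf E_0\big[e^{(1+s)\lambda(n)};\Gamma_{1+s}\big]\ge\frac{pg\,e^{-n^{2/3}}}{96\,n}.\qquad∎
$$
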